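# A note on when scatter matrices are proportional

Claude

*Autonomous unpublished manuscript*

**Abstract.** All affine equivariant scatter matrices are proportional at an exchangeable sign-symmetric distribution, and it has been conjectured that this happens nowhere else. For distributions with a density, we show that it happens exactly when the affine symmetry group is irreducible. The conjecture therefore fails in every dimension $p\ge2$. Our main question is how many continuous scatter matrices are needed if they are never to be all proportional at a distribution with a density and no affine symmetry. No finite number suffices if $p=2$ or $p$ is twice a prime power. Exactly three are needed if $p$ is four times a positive power of an odd prime. Two suffice in all other dimensions. We also determine, for every $p$, the largest tie that no finite list of continuous scatter matrices can avoid. The counterexamples are well separated normal mixtures. The matching constructions are weakly continuous, though not explicit.

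**Keywords:** Affine equivariance; Invariant coordinate selection; Normal mixture; Scatter matrix; Symmetrization; Symmetry group.

## 1 Introduction

For a $p$-variate random vector $x$, a scatter functional is a positive definite matrix $V(x)$ that depends only on the distribution of $x$ and satisfies
$$V(Ax+b)=AV(x)A^T$$
for all nonsingular $A$ and all $b$. If this holds only up to a positive factor, $V$ is a shape functional. At sufficiently symmetric distributions, equivariance alone determines $V$ up to scale.

**Lemma 1** (Nordhausen and Tyler, 2014, Lemma 2). *Suppose $x$ is exchangeable sign-symmetric (ESS), that is, a nonsingular affine image of a vector whose distribution is invariant under permutations and sign changes of the components. Then all scatter and shape functionals defined at $x$ are proportional.*

Nordhausen and Tyler follow this lemma with two remarks. The first is a conjecture, which they attribute to Tyler et al. (2009, Remark 1), that the lemma cannot be extended beyond the ESS distributions. The second is that differences between scatter matrices outside this class are informative. They are the basis of invariant coordinate selection (ICS), which examines the eigenvalues and eigenvectors of $V_1^{-1}V_2$.

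This note determines how far Lemma 1 extends, both for all scatter matrices together and for finitely many of them. The first problem has an elementary solution, and the conjecture turns out to be false. The second is the one met in ICS.

It is known that a particular pair can be proportional by accident. For a mixture of two normal distributions with a common covariance matrix, the covariance and fourth moment matrices are proportional at the mixing weight $(3-\sqrt3)/6$ (see Tyler et al., 2009). That example concerns one pair of functionals and a highly symmetric distribution. One might hope to remove such accidents by using better functionals or more of them, at least at distributions without symmetry. We show that whether this is possible depends on the prime factorization of $p$. We know of no earlier result of this kind for scatter matrices.

The tools come from equivariant topology. The lower bounds use the generalized Sullivan conjecture, which is a theorem (Carlsson, 1991; Lannes, 1992). The constructions use equivariant maps of degree zero, an idea found in Conner and Montgomery (1962) for $SO(3)$ and in Hsiang and Hsiang (1967) for other connected groups. The closest work is that of Avvakumov and Karasev (2021) and Avvakumov and Kudrya (2021), which follows Özaydin (1987). They treat the symmetric group acting on compact spaces, and we adapt their method of changing degrees by binomial coefficients. Here the group is the orthogonal group, and it acts on a noncompact, infinite-dimensional space of distributions.

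Section 2 treats the conjecture. Section 3 gives the counterexamples for finite lists, and Section 4 shows that they are sharp. Symmetrized scatter matrices are considered in Section 5. All proofs are in the appendix.

## 2 Scatter matrices and affine symmetry

Throughout, $p\ge2$ and $\mathcal P$ is the set of distributions on $\mathbb R^p$ with a density. A functional is called *weakly continuous* if it is defined on $\mathcal P$ and continuous there under weak convergence. The location and scatter M-functionals based on a $t_\nu$ likelihood with $\nu>1$ are examples (Dudley et al., 2009).

**Definition 1.** The *symmetry group* $G_F$ of $x\sim F$ is the set of nonsingular matrices $A$ such that $Ax+b\sim x$ for some $b$. It is *irreducible* if it preserves no subspace of $\mathbb R^p$ other than $\{0\}$ and $\mathbb R^p$. The distribution is *asymmetric* if $G_F=\{I\}$.

**Theorem 1.** *For $F\in\mathcal P$ the following are equivalent.*

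1. *All scatter and shape functionals defined at $F$ are proportional at $F$.*
2. *All weakly continuous scatter functionals are proportional at $F$.*
3. *$G_F$ is irreducible.*

That 3 implies 1 is the usual argument of Schur's lemma. For the cases of permutations, sign changes and rotations, see also Dümbgen et al. (2015, Lemma 2.4).

For a counterexample to the conjecture, mix the distributions $N(v_i,I)$ with equal weights, where $v_0,\dots,v_p$ are the vertices of a regular simplex. The permutations of the vertices act irreducibly, so all scatter matrices are proportional. Every ESS distribution has a center of symmetry, and this mixture has none.

## 3 Counterexamples for finitely many scatter matrices

By a *normal mixture* we mean a finite mixture $\sum_a w_aN(a,I)$. The lower bounds need only the following form of continuity.

**Definition 2.** A scatter or shape functional is *mixture continuous* if it is defined at all normal mixtures and, for each fixed finite set of centers, is continuous on the closed simplex of weights.

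This covers all weakly continuous functionals, and also the covariance and fourth moment matrices. The first result says that no finite list can stand in for all scatter matrices in Theorem 1.

**Theorem 2.** *Let $V_1,\dots,V_m$ be mixture continuous. There is a normal mixture $F$ at which they are all proportional although $G_F$ is reducible.*

The mixtures in that proof still have many symmetries. To see what remains at asymmetric distributions, we count $1$ as a prime power and put
$$q(p)=\max\{q\le p:\ q\text{ is twice a prime power}\}.$$

**Definition 3.** The *tie dimension* of $V_1,\dots,V_m$ at $F$ is the largest dimension of a subspace on which each $V_1(F)^{-1}V_j(F)$ acts as a scalar.

For $m=2$ this is the largest multiplicity of an ICS eigenvalue. It equals $p$ exactly when all the matrices are proportional.

**Theorem 3.** *Let $V_1,\dots,V_m$ be mixture continuous.*

1. *There is an asymmetric normal mixture $F$ such that*
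$$V_j(F)=\begin{pmatrix}c_jI_{q(p)}&0\\0&B_j\end{pmatrix},\qquad j=1,\dots,m,$$
*for some scalars $c_j$ and matrices $B_j$. In particular, the tie dimension at $F$ is at least $q(p)$.*
2. *If $p$ is four times a prime power, any two of the functionals are proportional at some asymmetric normal mixture.*

**Remark 1.** Let $0<\epsilon<1/2$ and $R>0$ be arbitrary. The mixtures in Theorems 2 and 3 can be chosen to give weight $1-\epsilon$ to $N(0,I)$ and to have all centers at least $R$ apart. They then describe normal data with well separated clusters of outliers.

## 4 Scatter matrices that avoid ties

Theorem 3 leaves room for at least partial separation whenever $q(p)<p$. All of this room can be used.

**Theorem 4.** *Let $V_1$ be any weakly continuous scatter functional. In each case below there are weakly continuous scatter functionals $V_2,\dots,V_m$, with $\frac12V_1\le V_j\le\frac32V_1$ in the Loewner order, for which the stated conclusion holds at every $F\in\mathcal P$ with $G_F\subset\{\pm I\}$.*

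1. *If $p$ is neither twice nor four times a prime power, then $m=2$, and $V_1,V_2$ are not proportional.*
2. *If $p$ is not twice a prime power, then $m=3$, and $V_1,V_2,V_3$ are not all proportional.*
3. *For any $p$, $m$ is finite and the tie dimension is at most $q(p)$.*

By the two-sided bound, $V_j$ explodes or implodes along a sequence in $\mathcal P$ only if $V_1$ does. Combining Theorems 3 and 4 gives the main result.

**Corollary 1.** *Let $m(p)$ be the least number of weakly continuous scatter functionals that are not all proportional at any asymmetric $F\in\mathcal P$. Then*
$$m(p)=\begin{cases}\infty,&p=2\ell^k,\ \ell\text{ prime},\ k\ge0,\\ 3,&p=4\ell^k,\ \ell\text{ an odd prime},\ k\ge1,\\ 2,&\text{otherwise}.\end{cases}$$
*Moreover, the largest tie dimension over asymmetric $F\in\mathcal P$, minimized over all finite lists of such functionals, equals $q(p)$.*

Some values are shown below. In every odd dimension $m(p)=2$, and the first even dimension with $m(p)=2$ is 24.

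| $p$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 12 | 13 | 14 | 20 | 24 | 30 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $m(p)$ | ∞ | 2 | ∞ | 2 | ∞ | ∞ | ∞ | 3 | 2 | ∞ | 3 | 2 | 2 |
| $q(p)$ | 2 | 2 | 4 | 4 | 6 | 8 | 10 | 10 | 10 | 14 | 18 | 22 | 26 |

## 5 Symmetrization

The symmetrized version of $V$ is $V_{sym}(x)=V(x-x')$, where $x'$ is an independent copy of $x$. Nordhausen and Tyler (2014) recommend such functionals because they are block diagonal whenever $x$ consists of independent blocks. They see only the distribution $\tilde F$ of $x-x'$, which always has the symmetry $-I$. The appropriate form of asymmetry is therefore $G_{\tilde F}=\{\pm I\}$.

**Corollary 2.** *Corollary 1 remains true, with the same values, if the functionals are required to be symmetrized and the condition $G_F=\{I\}$ is replaced by $G_{\tilde F}=\{\pm I\}$.*

## 6 Discussion

Agreement of all scatter matrices is equivalent to a symmetry of the distribution. Agreement of finitely many continuous ones never guarantees agreement of all. In dimensions $2,4,6,8,10,14,\dots$ it does not even guarantee that the distribution has a single nontrivial symmetry. In the other dimensions complete agreement can be ruled out at asymmetric distributions. Even there, $q(p)/p\to1$ by the prime number theorem, so in high dimensions a tie in almost all coordinates remains unavoidable.

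These are worst-case statements about functionals. The proof of Theorem 3 gives no bound on the number of mixture components. Theorem 4 gives neither an algorithm nor a uniform lower bound on the departure from proportionality. Quantitative versions of both would be of interest.

## Appendix: Proofs

Write $\mathrm{Sym}(n)$ for the symmetric $n\times n$ matrices with the Frobenius norm, and $W_n$ for those of trace zero. The group $O(n)$ acts on both by conjugation. It acts on distributions through $x\mapsto Ox$. A *$G$-map* is a continuous equivariant map.

### Standardization

Fix weakly continuous affine equivariant location and scatter functionals $\mu$ and $V_1$. Let $F^*$ be the distribution of $V_1(F)^{-1/2}\{x-\mu(F)\}$. An affine symmetry of $F^*$ preserves $\mu(F^*)=0$ and $V_1(F^*)=I$, so it is linear and orthogonal. Hence the stabilizer of $F^*$ in $O(p)$ is $G_{F^*}$, which is conjugate to $G_F$.

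Given an $O(p)$-map $\Phi:\mathcal P\to\mathrm{Sym}(p)$, put
$$V(F)=V_1(F)^{1/2}\left\{I+\frac{\Phi(F^*)}{2+2\|\Phi(F^*)\|}\right\}V_1(F)^{1/2}.\tag{1}$$
Replacing $x$ by $Ax+b$ transforms $F^*$ by the orthogonal matrix $(AV_1A^T)^{-1/2}AV_1^{1/2}$. It follows that $V$ is a weakly continuous scatter functional, and clearly $\frac12V_1\le V\le\frac32V_1$. If several functionals are built in this way, their tie dimension together with $V_1$ is the largest dimension of a common eigenspace of the corresponding matrices $\Phi(F^*)$.

### Proof of Theorem 1

We may assume $F=F^*$. For a scatter or shape functional $V$ and $O\in G_F$, we have $OV(F)O^T\propto V(F)$, and comparing traces gives equality. The eigenspaces of $V(F)$ are therefore invariant under $G_F$. Thus 3 implies 1, and 1 trivially implies 2.

Suppose $G_F$ is reducible, and let $\Pi$ be the orthogonal projection onto a nonzero proper invariant subspace. The map $OF\mapsto O\Pi O^T$ is well defined and continuous on the compact orbit of $F$. Extend it to the metrizable space $\mathcal P$ by Tietze's theorem, and average over $O(p)$. This gives an $O(p)$-map with $\Phi(F)=\Pi$. The functional (1) is not proportional to $V_1$ at $F$. ∎

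### A fixed point lemma

For a finite group $\Gamma$, let $E\Gamma$ be the simplicial complex of finite formal sums
$$\sum_{i\ge0}t_i[g_i],\qquad t_i\ge0,\quad \sum_i t_i=1,\quad g_i\in\Gamma,$$
where $g_i$ is ignored when $t_i=0$. This is the infinite join of copies of $\Gamma$, with the weak topology. It is contractible, and $\Gamma$ acts freely on it by left multiplication.

We use the following theorem (Carlsson, 1991; Lannes, 1992). If $\ell$ is prime, $P$ is a finite $\ell$-group and $Z$ is a finite $P$-CW complex, then the natural map
$$(Z^P)^\wedge_\ell\longrightarrow \mathrm{Map}_P(EP,Z^\wedge_\ell)\tag{2}$$
is a weak homotopy equivalence. Here $Z^P$ is the fixed point set and $(\cdot)^\wedge_\ell$ is the Bousfield–Kan $\mathbb F_\ell$-completion. The completion is a functor, receives a natural map from the original space, and preserves the set of path components.

**Lemma 2.** *Let $P$ be a normal $\ell$-subgroup of a finite group $\Gamma$, which acts orthogonally on a Euclidean space $L$ with unit sphere $Z$.*

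1. *If there is a $\Gamma$-map $E\Gamma\to Z$, then $Z^P$ is nonempty and has a path component preserved by $\Gamma$.*
2. *Every $P$-map $EP\to L$ takes some value in $L^P$.*

*Proof.* The space $E\Gamma$ is also a model for $EP$. With this model, $\Gamma/P$ acts on both sides of (2), and the map is equivariant by naturality. A $\Gamma$-map $E\Gamma\to Z$ gives a point on the right that is fixed by $\Gamma/P$. Since (2) is bijective on path components, part 1 follows.

If a $P$-map avoided $L^P$, we could project it onto $(L^P)^\perp$ and normalize. The result would be a $P$-map to a sphere without fixed points, contrary to part 1. ∎

In the next two proofs each $V_j$ is divided by its trace, so that shape functionals also become orthogonally equivariant. Fix $\epsilon$ and $R$ as in Remark 1. Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968). An affine symmetry of such a mixture therefore permutes the components and preserves their weights.

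### Proof of Theorem 2

Let $\ell$ be a prime dividing $p$, and let $\sigma$ be the cyclic shift of the coordinates. Let $H$ be generated by $\sigma^\ell$ and all sign changes. Since $\sigma$ normalizes $H$, the group $P=\langle\sigma\rangle/\langle\sigma^\ell\rangle$ of order $\ell$ acts on $H$-invariant distributions and on $H$-invariant matrices.

Let $K_i$ be the equal mixture of the distributions $N(\pm R4^ie_j,I)$, where $j$ runs over the multiples of $\ell$ in $\{1,\dots,p\}$. It is $H$-invariant. To $\sum_i t_i[g_i]\in EP$ assign
$$F=(1-\epsilon)N(0,I)+\epsilon\sum_i t_i\,g_iK_i.\tag{3}$$
By mixture continuity, $(V_1(F),\dots,V_m(F))$ is continuous on each simplex. It is thus a $P$-map into the space of $m$-tuples of $H$-invariant symmetric matrices. By Lemma 2, at some $F$ all the $V_j(F)$ also commute with $\sigma$. They are then multiples of $I$.

A symmetry of this $F$ fixes its heaviest component $N(0,I)$, so it is linear and orthogonal. For an $i$ with $t_i>0$, it preserves the set of centers of norm $R4^i$. These span a subspace of dimension $p/\ell$, so $G_F$ is reducible. ∎

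### Proof of Theorem 3

Now let
$$K_i=\frac1p\sum_{j=1}^pN(R4^{pi+j}e_j,I).$$
For any finite $\Gamma\subset O(p)$, formula (3) assigns a mixture equivariantly to each point of $E\Gamma$. We first show that all these mixtures satisfy
$$G_{\tilde F}=\{\pm I\},\qquad G_F=\{I\}.\tag{4}$$

The nonzero centers of $F$ span $\mathbb R^p$, and the norms of any two of them differ by a factor of at least 4. The distribution $\tilde F$ is a mixture of the $N(a-b,2I)$, where $a$ and $b$ are centers of $F$. A symmetry of $\tilde F$ fixes its mean $0$ and permutes its components, so it is an orthogonal matrix $O$.

Fix a center $a\ne0$ of $F$. The centers of $\tilde F$ with norm in $[\frac34\|a\|,\frac54\|a\|]$ are exactly the points $\pm(a-b)$ with $\|b\|<\|a\|$. These points are distinct and have weights $w_aw_b$. Since $w_0>1/2$, the heaviest are $\pm a$. Hence $Oa=s_aa$ for a sign $s_a$.

Suppose $s_a\ne s_b$ for centers with $0<\|b\|<\|a\|$. Then $O(a-b)=\pm(a+b)$, so $a+b$ belongs to the list just described. This forces $-b$ to be a center of $F$, which is impossible because the centers have distinct norms. Thus $O=\pm I$.

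Finally, $G_F\subset G_{\tilde F}$. A symmetry of $F$ fixes the heaviest center $0$, and $-a$ is not a center, so $-I\notin G_F$. This proves (4).

Next, for $q=2\ell^k$, split $\mathbb R^q$ into $\ell^k$ coordinate planes. Let $P_q$ be generated by the rotations through $2\pi/\ell^2$ of each plane separately, together with the cyclic shift of the planes. It is a finite $\ell$-group with no nonzero fixed vector. A symmetric matrix commuting with the separate rotations is block diagonal. Its blocks are scalar because the rotations have order at least 3. If it also commutes with the shift, it is a multiple of $I_q$.

For part 1, take $q=q(p)$ and let $P=P_q$ act on the first $q$ coordinates. By Lemma 2, there is a mixture (3) at which all the $V_j$ commute with $P$. By the two properties of $P_q$ just noted, they have the stated block form.

For part 2, put $q=p/2$ and $P=P_q\times P_q$. Let $\Gamma$ be generated by $P$ and the exchange of the two halves of $\mathbb R^p$. If $V_1$ and $V_2$ were proportional at none of the mixtures (3), then $(V_1-V_2)/\|V_1-V_2\|$ would be a $\Gamma$-map from $E\Gamma$ to the unit sphere $Z$ of $W_p$. But
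$$Z^P=\{\pm p^{-1/2}\mathrm{diag}(I_q,-I_q)\},$$
and the exchange swaps these two points. This contradicts Lemma 2. ∎

### Proof of Theorem 4

We first construct equivariant maps of degree zero, and then turn them into the maps $\Phi$ required in (1).

**Lemma 3.** *Let a compact Lie group $G$ act orthogonally on a unit sphere $Z$. Let $M$ be the orbit of a point $z$ with stabilizer $H$, where $\dim M<\dim Z$. Suppose that the $G$-map $f:Z\to Z$ is the identity near $M$.*

*Then $f$ can be changed equivariantly, within an arbitrarily small neighborhood of $M$, so that its degree changes by $-\chi(M)$, where $\chi$ is the Euler characteristic. If $H$ fixes a nonzero vector tangent to $Z$ and normal to $M$ at $z$, a change by $+\chi(M)$ is also possible.*

*Proof.* On a small invariant tube about $M$, put $h=\mathrm{dist}(\cdot,M)^2$. In the second case, the fixed vector extends to an invariant unit normal field on $M$. Let $t$ be the corresponding normal coordinate, and use $h=\mathrm{dist}(\cdot,M)^2-2t^2$ instead. The critical set of $h$ in the tube is $M$. It is a nondegenerate critical manifold of Morse index 0 or 1, respectively. The total index of the tangent field $\nabla h$ around $M$ is therefore $\chi(M)$ or $-\chi(M)$.

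Choose an invariant continuous $\beta:Z\to[0,1]$ that is supported in the tube and equals 1 near $M$. In the tube, replace $f(y)$ by the unit vector $f'(y)$ in the direction of
$$\{1-2\beta(y)\}\,y+\beta(y)\nabla h(y).$$
The two terms are orthogonal and never vanish together, so $f'$ is a $G$-map.

The fixed points of $-f'$ in the tube are exactly the points of $M$, whereas $-f$ has none there. Near $M$, the point $-f'(y)$ is the normalization of $y-\nabla h(y)$. Its fixed point index at $M$ is thus the index of $\nabla h$. For any self-map $f$ of a sphere, the Lefschetz number of $-f$ is $1-\deg f$. The lemma now follows from the Lefschetz–Hopf theorem. ∎

Suppose $n\ge3$ is not twice a prime power. Put $r=2$ if $n$ is four times a prime power, and $r=1$ otherwise. Let $Z_n$ be the unit sphere of $W_n^r$.

**Lemma 4.** *There is an $O(n)$-map $Z_n\to Z_n$ of degree zero.*

*Proof.* If $n$ is odd, the orbit of the normalized matrix $\mathrm{diag}(n-1,-1,\dots,-1)$ is $\mathbb{RP}^{n-1}$, which has Euler characteristic 1. Apply Lemma 3 to the identity map.

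Let $n=2s$, so that $s$ is not a prime power. A matrix whose distinct eigenvalues have multiplicities $2s_1,\dots,2s_u$ has an orbit with
$$\chi=\frac{s!}{s_1!\cdots s_u!}.\tag{5}$$
Indeed, $\chi$ equals the number of fixed points of the torus $SO(2)^s$, and these correspond to the ways of distributing the $s$ coordinate planes among the eigenspaces.

*The case $r=2$.* For $0<k<s$, take a unit matrix $A\in W_n$ with multiplicities $2k$ and $2s-2k$. The points $(A\cos\theta,A\sin\theta)$, $0<\theta<\pi/2$, lie on distinct orbits, each with $\chi=\binom sk$. The derivative in $\theta$ is normal to the orbit and fixed by the stabilizer. Starting from the identity and using Lemma 3 on disjoint tubes, we can add any integer combination of these binomial coefficients to the degree. Their greatest common divisor is 1 because $s$ is not a prime power. Hence degree zero is attainable.

*The case $r=1$.* Now $s$ is not twice a prime power either. For positive integers $s_1+s_2+s_3=s$, the matrices
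$$\mathrm{diag}(aI_{2s_1},bI_{2s_2},cI_{2s_3})\in Z_n,\qquad a>b>c,$$
form an arc whose points lie on distinct orbits. The tangent to the arc is normal to the orbit and fixed by the stabilizer. Fix a nondegenerate compact subarc for each triple. Let $g$ be the greatest common divisor of the numbers (5) with $u=3$. By Lemma 3, it suffices to find an $O(n)$-map that is the identity near the orbits of these subarcs and whose degree is divisible by $g$.

Let $\ell$ be a prime dividing $g$. If the base $\ell$ digits of $s$ summed to at least 3, we could write $s$ as a sum of three positive integers without carries. By Kummer's theorem, the corresponding number (5) would be prime to $\ell$. So the digit sum is at most 2. Since $s=\ell^a$ and $s=2\ell^a$ are excluded, $s=\ell^a+\ell^b$ with $a<b$. Put $k_\ell=\ell^a<s/2$. By Lucas' theorem, for $0<k<s/2$,
$$\binom sk\equiv\begin{cases}1,&k=k_\ell,\\0,&k\ne k_\ell\end{cases}\pmod\ell .$$

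Let $\mathcal K$ be the set of distinct values $k_\ell$, as $\ell$ runs over the primes dividing $g$. Starting from the identity, apply Lemma 3 once for each $k\in\mathcal K$, at an orbit with multiplicities $2k$ and $2s-2k$. Use disjoint closed tubes that miss the subarcs. The resulting map has degree
$$d=1-\sum_{k\in\mathcal K}\binom sk,$$
which is divisible by every prime dividing $g$. A sufficiently high iterate has degree divisible by $g$, and it is still the identity outside the tubes. ∎

Call a metrizable $O(n)$-space *admissible* if all its stabilizers lie in $\{\pm I\}$. We use three standard facts about a compact Lie group acting on a metrizable space (see Bredon, 1972, Chapter II). The quotient is metrizable, the points with trivial stabilizer form an open set, and a free action is a principal bundle. Such a bundle admits an equivariant map to the universal bundle (Dold, 1963).

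**Lemma 5.** *For $n$ as in Lemma 4, every admissible $O(n)$-space $X$ has an $O(n)$-map to $Z_n$.*

*Proof.* The group $G=O(n)/\{\pm I\}$ acts on $Z_n$ and acts freely on $X/\{\pm I\}$. It therefore suffices to find a $G$-map $E\to Z_n$, where $E$ is a universal free $G$-CW complex. Let $E^k$ be its $k$-skeleton, built from cells $G\times D^i$ with $i\le k$.

The map $f$ of Lemma 4 is null-homotopic as an ordinary map. Consequently, the composition of $f$ with any map from a sphere extends over the ball. Applying this to $\partial D^k$ and to $\partial(D^k\times[0,1])$ in each cell gives two facts.

(a) If $u$ is a $G$-map on $E^{k-1}$, then $fu$ extends to a $G$-map on $E^k$.

(b) If $G$-maps $u,u'$ on $E^k$ are $G$-homotopic on $E^{k-1}$, then $fu$ and $fu'$ are $G$-homotopic on $E^k$.

By (a), there is a $G$-map $u_k:E^k\to Z_n$ for every $k$. By (b) and induction, the $G$-homotopy class of $v_k=f^{k+1}u_k$ does not depend on the choice of $u_k$. Since $v_{k+1}=f^{k+1}(fu_{k+1})$, its restriction to $E^k$ is $G$-homotopic to $v_k$. By the homotopy extension property, the $v_k$ can be deformed successively so that each extends the preceding one. Their union is the required map. ∎

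**Lemma 6.** *Put $q(1)=1$. For every $n\ge1$ and every admissible $O(n)$-space $X$, there are finitely many $O(n)$-maps $X\to\mathrm{Sym}(n)$ whose values have, at each point, no common eigenspace of dimension greater than $q(n)$.*

*Proof.* We use induction on $n$. There is nothing to prove if $q(n)=n$. Otherwise, Lemma 5 gives one or two maps that are never simultaneously scalar.

Let $A$ be one of them, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $0<k<n$. Put $\gamma=\lambda_k-\lambda_{k+1}$ and $U=\{\gamma>0\}$. On $U$, the span $T$ of the first $k$ eigenvectors is continuous and equivariant. Let $Y\subset U$ be the set where $T=\mathbb R^k\times\{0\}$, and let $H=O(k)\times O(n-k)$. Then $U\cong O(n)\times_HY$, so every $H$-map $Y\to\mathrm{Sym}(n)$ extends to an $O(n)$-map on $U$.

The quotient $Y/O(n-k)$ is an admissible $O(k)$-space. Indeed, if $O_1$ fixes the class of $y$, then some $\mathrm{diag}(O_1,O_2)$ fixes $y$, and so $O_1=\pm I$. The induction hypothesis gives finitely many maps $B$ on this quotient. Extend each $\mathrm{diag}(B,0)$ to $U$, multiply it by $\gamma/(1+\|B\|)$, and set it to zero outside $U$. The results are $O(n)$-maps on $X$. Do the same for the lower block.

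Collect the maps $A$ and all the maps just constructed, for every $A$ and $k$. Each point of $X$ lies in one of the sets $U$. At that point, a common eigenspace of the collection lies in an eigenspace of $A$, and hence in $T$ or $T^\perp$. Its dimension is therefore at most $\max\{q(k),q(n-k)\}\le q(n)$. ∎

To finish the proof of Theorem 4, let $X\subset\mathcal P$ consist of the distributions whose stabilizer in $O(p)$ lies in $\{\pm I\}$. This set is admissible. It is also open, since it is the preimage of the set on which $O(p)/\{\pm I\}$ acts freely in $\mathcal P/\{\pm I\}$.

Apply Lemma 5 for parts 1 and 2, adding a zero map in part 2 if $r=1$. Apply Lemma 6 for part 3. Replace each resulting map $B:X\to\mathrm{Sym}(p)$ by
$$\Phi(F)=\mathrm{dist}(F,\mathcal P\setminus X)\,\frac{B(F)}{1+\|B(F)\|},$$
and put $\Phi=0$ outside $X$. Here dist refers to the Prokhorov metric, which is orthogonally invariant. Then $\Phi$ is an $O(p)$-map on $\mathcal P$ and has the same eigenspaces as $B$ on $X$. If $G_F\subset\{\pm I\}$ then $F^*\in X$, so the functionals (1) have the stated properties. ∎

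### Proof of Corollaries 1 and 2

Corollary 1 follows from Theorems 3 and 4, since weak continuity implies mixture continuity. The lower bounds in Corollary 2 follow in the same way, by (4). For the upper bounds, symmetrize the functionals of Theorem 4 and note that $F\mapsto\tilde F$ is a weakly continuous map of $\mathcal P$ into itself. ∎
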